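# K-Cuts Give the Split Closure of Almost Every Dense Pure Integer Corner

Claude

*Autonomous unpublished manuscript*

---

A *k-cut* is the Gomory mixed integer cut of $k$ times one row of the LP tableau. The split closure of the corner relaxation is given by the cuts of all integer combinations of the rows. We prove that, in pure integer programs with dense random bases, the two families almost always coincide. Take any $m\times m$ integer matrix whose entries have polynomially many bits, add 0 or 1 to each entry by an independent fair coin, and use the result as a basis. With probability $1-m^{-1+o(1)}$, every integer combination of tableau rows is congruent modulo 1 to a multiple of a single row, for all integer nonbasic columns and right-hand sides at once. The exponent $-1$ is best possible. The property also holds at the optimal basis of almost all standard form programs of polynomial size with data in $\{-R,\dots,R\}$ and a nondegenerate LP optimum. Very large multipliers are needed, however. On a random corner with bounded entries, at least $m\ln m$ nonbasic variables and independent uniform costs, the k-cuts with $k\le M$ attain only an $O(\ln(mM)/(m\sqrt{\ln m}))$ fraction of the bound given by all k-cuts.

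(*Integer Programming; K-cut; Split Closure; Corner Polyhedron; Random Integer Matrix*)

---

## 1. Introduction

Gomory [10, 11] observed that the rows of the LP tableau of a pure integer program generate a finite abelian group when they are read modulo 1. Each element of the group is an equation from which a cut may be derived. If one row happens to generate the group, its multiples supply all these equations.

Cornuéjols, Li and Vandenbussche [7] studied the Gomory mixed integer cuts of the multiples of single rows, which they named k-cuts. They showed that, on a random coefficient, a k-cut beats the ordinary Gomory mixed integer cut exactly as often as it loses to it. In their experiments, the cuts with $k\le 50$ closed much of the gap on knapsack problems but little of it on problems with several constraints. They left this unexplained, and pointed to integer combinations of several rows as the next step.

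Such combinations were used by Ceria, Cornuéjols and Dawande [6], and in the reduce-and-split cuts of Andersen, Cornuéjols and Li [2]. Taken all together, they describe the split closure of the corner relaxation [3, 5]. Another line of work keeps a single row and changes the subadditive function. Fischetti and Saturni [9] and Dash and Günlük [8] tested this computationally, and Basu, Conforti, Di Summa and Zambelli [4] proved that Gomory's function is optimal for a volume criterion. These papers do not determine how much of the split closure is lost by never combining rows.

The group of a random integer matrix has been studied in number theory; see Wang and Stanley [20] and Wood [21]. The closest result to ours is due to Nguyen and Wood [17]. It concerns independent, identically distributed, polynomially bounded entries that are not concentrated on one residue class modulo any prime. In our language, a prescribed row generates the group with limiting probability about $0.436$, and the group is cyclic with limiting probability about $0.847$. So for about 15% of bases the group is not cyclic, and no row can generate it.

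In this paper we show that combining rows is nevertheless almost never necessary for dense random bases of pure integer programs. Section 2 characterizes the bases for which the k-cuts always give the split closure of the corner. Section 3 contains the main result, Theorem 2: a basis with independent entries of polynomial bit length, each taking two consecutive values with probability bounded below, fails to have this property with probability $m^{-1+o(1)}$. The entries need not be identically distributed, so the theorem covers a 0-1 perturbation of a matrix chosen by an adversary. Section 4 shows, for random corners with independent costs, that multipliers up to $2^{O(m)}$ capture a vanishing part of the bound. In that model the tailing off is due to the limit on $k$, and not to the use of single rows. Section 5 carries the main result over to the optimal basis in two models of random programs.

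The proof of Theorem 2 uses several known ideas. We count surjections as in Wood [21]. We compare rows with sparser random vectors as in Halász [12] and Kahn, Komlós and Szemerédi [14], a method applied to these groups by Maples [15]. We follow Nguyen and Wood [17] in tracking the primes modulo which the rank has already dropped. The main new technical step is Lemma 7. There the exchange argument of [14] is made to preserve independence over $\mathbb Q$, and so it treats all large primes at once.

## 2. Split cuts and k-cuts

Consider the pure integer program

$$\text{Min } cx\quad\text{s.t.}\quad Ax=b,\quad x\in\mathbb Z^n_+,$$

where $A$ is an $m\times n$ integer matrix and $b$ is an integer vector. Let $B$ be a basis, let $a_j$ $(j\in J)$ be the nonbasic columns, and let $\lambda_1,\dots,\lambda_m$ be the rows of $B^{-1}$. The *corner relaxation* is obtained by dropping the sign constraints on the basic variables.

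For $\pi\in\mathbb Z^m$ and $\lambda=\pi B^{-1}$, the combination of the tableau rows with multipliers $\pi$ is

$$\pi x_B+\sum_{j\in J}(\lambda a_j)x_j=\lambda b .$$

Write $\{t\}$ for the fractional part of $t$. If $f=\{\lambda b\}>0$, the Gomory mixed integer cut of this equation is

$$\sum_{j\in J} g_f(\lambda a_j)\,x_j\ge 1,\qquad g_f(t)=\min\Big(\frac{\{t\}}{f},\frac{1-\{t\}}{1-f}\Big).\tag{1}$$

It depends only on $\lambda$ modulo $\mathbb Z^m$. With $\mathbb T=\mathbb R/\mathbb Z$, the cuts are therefore indexed by the group

$$\Gamma=\{\lambda\in\mathbb T^m:\lambda B=0\},$$

which has order $|\det B|$ and is generated by $\lambda_1,\dots,\lambda_m$. The k-cuts are the inequalities (1) with $\lambda=k\lambda_i$. The following fact is standard.

LEMMA 1 ([3, 5]). *The split closure of the corner relaxation is described by $x_j\ge0$ $(j\in J)$ and the inequalities (1) for all $\lambda\in\Gamma$ with $\lambda b\notin\mathbb Z$.* □

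DEFINITION 1. *A nonsingular integer matrix $B$ is k-complete if $\Gamma$ is the union of the cyclic subgroups $\langle\lambda_1\rangle,\dots,\langle\lambda_m\rangle$.* □

For a k-complete basis, every integer combination of rows agrees modulo 1 with $k$ times some row $i$, where $1\le k\le|\det B|$. The pair $(i,k)$ can be found in polynomial time by solving linear congruences. Thus fractional cuts, and all other cuts that depend on one equation modulo 1, gain nothing from combining rows either.

THEOREM 1. *The matrix $B$ is k-complete if and only if, for every choice of integer nonbasic columns and integer right-hand side, the k-cuts describe the split closure of the corner relaxation.*

PROOF. One direction is Lemma 1. For the other, suppose that $\lambda\in\Gamma$ lies in no $\langle\lambda_i\rangle$, and let $q\ge2$ be its order. Choose $a_0\in\mathbb Z^m$ with $\{\lambda a_0\}=1/q$. Let $a_1,\dots,a_m$ be a basis of the lattice $\{a\in\mathbb Z^m:\lambda a\in\mathbb Z\}$. Use $a_0,\dots,a_m$ as nonbasic columns and put $b=-a_0$. The cut of $\lambda$ is then $x_0\ge q-1$.

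Consider the cut of some $\lambda'=k\lambda_i$. If $\lambda'a_j\notin\mathbb Z$ for some $j\ge1$, the cut holds once $x_j$ is large. Otherwise $\lambda'$ is a multiple of $\lambda$. Its order $q'$ is less than $q$, because $\lambda\notin\langle\lambda_i\rangle$. The value $x_0=q'-1$ solves $(\lambda'a_0)x_0\equiv\lambda'b\pmod 1$, so the cut holds whenever $x_0\ge q'-1$. Hence a point with $x_0=q-2$ and large $x_1,\dots,x_m$ satisfies every k-cut and lies outside the split closure. □

EXAMPLE 1. The second example of [7] has the basis with rows $(10,2)$ and $(2,10)$. Here $\lambda_1=(\frac5{48},-\frac1{48})$ and $\lambda_2=(-\frac1{48},\frac5{48})$. The sum $\lambda_1+\lambda_2=(\frac1{12},\frac1{12})$ is not a multiple of either vector modulo 1, so this basis is not k-complete. □

EXAMPLE 2. Cyclicity of $\Gamma$ is neither sufficient nor necessary. The diagonal matrix with entries 2 and 3 has a cyclic group and is not k-complete. The matrix with rows $(2,0,0)$, $(0,2,0)$ and $(1,1,1)$ has $\Gamma\cong\mathbb Z_2\times\mathbb Z_2$. Its vectors $\lambda_1,\lambda_2,\lambda_3$ are the three nonzero elements of $\Gamma$, so it is k-complete. □

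## 3. Comparing k-cuts with split cuts

In this section we determine how often a random basis is k-complete.

DEFINITION 2. *An integer random variable is $\alpha$-spread if there are two consecutive integers each of which it takes with probability at least $\alpha$.* □

THEOREM 2. *Fix $0<\alpha\le\frac12$ and $d\ge1$. Let $B$ be an $m\times m$ matrix with independent $\alpha$-spread entries of absolute value at most $2^{m^d}$. The following hold as $m\to\infty$, uniformly over the distributions of the entries.*

*(i) The probability that $B$ is singular or not k-complete is at most $m^{-1+o(1)}$.*

*(ii) The probability that $B$ is nonsingular and not k-complete is $\Omega(1/m)$.*

Throughout the proof $m$ is large. The letters $\eta$ and $C$ denote positive constants that depend only on $\alpha$ and $d$ and may change from line to line. We put

$$L=m^{1/4},\qquad Q=\exp(m^{1/8}),\qquad \mu=m^{-1/3},\qquad W=m^{d+2}.$$

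A nonzero integer determinant of order at most $m$, with entries bounded by $2^{m^d}$, has at most $W$ prime factors.

Let $H$ be the quotient of $\mathbb Z^m$ by the lattice generated by the rows of $B$. Let $e_i\in H$ be the class of the $i$th unit vector. When $B$ is nonsingular, $\pi\mapsto\pi B^{-1}$ is an isomorphism from $H$ to $\Gamma$ that sends $e_i$ to $\lambda_i$. So the question is whether the subgroups $\langle e_i\rangle$ cover $H$.

For $t\in\mathbb T$, let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. For $\xi\in\mathbb T^m$, let $\|\xi\|^2=\sum_i\|\xi_i\|^2$. We call $\xi$ *short* if $0<\|\xi\|^2\le L$. A *lazy* vector or matrix has independent entries, equal to $0$ with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$.

If $X$ has independent $\alpha$-spread entries and $Y$ is lazy, then

$$|\mathbb E\,\mathrm e(X\xi)|\le\exp(-\alpha\|\xi\|^2),\qquad \mathbb E\,\mathrm e(Y\xi)\ge\exp(-40\mu\|\xi\|^2).\tag{2}$$

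Indeed, for one coordinate $t$ the first quantity is at most $1-2\alpha(1-\cos\pi\|t\|)\le1-8\alpha\|t\|^2$. The second is at least $1-2\pi^2\mu\|t\|^2$.

For a finite subgroup $\Xi$ of $\mathbb T^m$, write $X\perp\Xi$ if $X\xi=0$ for all $\xi\in\Xi$. The probability of this event is the average of $\mathbb E\,\mathrm e(X\xi)$ over $\Xi$. Hence

$$\Pr(X\perp\Xi)\le\rho(\Xi):=\frac1{|\Xi|}\sum_{\xi\in\Xi}\exp(-\alpha\|\xi\|^2).\tag{3}$$

We begin with elementary rank estimates. The first is due to Odlyzko [18].

LEMMA 2. *Let $Z$ be an $r\times s$ integer matrix, $r\ge s$, with independent entries. Assume that no entry lies in a single residue class modulo a prime with probability more than $1-\beta$. Over $\mathbb Q$ or any $\mathbb F_p$:*

*(i) A row of $Z$ lies in a given subspace of codimension $t$ with probability at most $(1-\beta)^t$.*

*(ii) The rank of $Z$ is at most $s-t$ with probability at most $\binom r{s-t}(1-\beta)^{t(r-s+t)}$.*

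*Moreover, let $r=s=m$, and let $N_q(Z)$ be the number of solutions of $Zv\equiv0$ modulo $q$. Then for $h\ge1$,*

$$\mathbb E\,N_q(Z)^h\le1+m\log_2q\cdot\exp\frac{(h\ln q+\ln m)^2}{4\beta}.\tag{4}$$

PROOF. (i) On the subspace, some $t$ coordinates are functions of the others. Condition on the others.

(ii) Some $s-t$ rows span the row space. Apply (i) to the remaining rows.

For (4), the Smith normal form gives $N_q(Z)\le q^t$, where $t$ is the largest corank of $Z$ modulo a prime divisor of $q$. By (ii), each value $t\ge1$ has probability at most $\log_2q\cdot m^te^{-\beta t^2}$. Multiply by $q^{ht}$, maximize over $t$, and add the $m$ terms. □

Call a finite subgroup of $\mathbb T^m$ *wide* if each of its nonzero elements has at least $\delta m$ nonzero coordinates. The constant $\delta$ is fixed by the next lemma.

LEMMA 3. *There is $\delta=\delta(\alpha)>0$ such that the following event $E_1$ has probability at least $1-e^{-\eta m}$: every finite subgroup of $\mathbb T^m$ orthogonal to the first $\lfloor m/2\rfloor$ rows of $B$ is wide.*

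PROOF. A nonzero element of a finite subgroup has a multiple of prime order, and the support of this multiple is no larger. So it is enough to show that, within these rows, any $s=\lceil\delta m\rceil$ columns are independent modulo every prime.

Fix the columns, and take two disjoint blocks of $r=\lfloor m/4\rfloor$ of the rows. By Lemma 2(ii), a block has rank less than $s$ over a given field with probability at most $u=\binom ms(1-\alpha)^{r-s}$. If the first block has rank $s$ over $\mathbb Q$, it has rank $s$ modulo all but at most $W$ primes. For those primes we use the second block, which is independent of the first. The total probability of failure is at most $\binom ms(1+W)u$. This is exponentially small if $\delta$ is small enough. □

LEMMA 4. *Let $\Xi$ be a wide subgroup that contains a short element and has $\rho(\Xi)\ge1/Q$. Then a lazy vector $Y$ satisfies $\Pr(Y\perp\Xi)\ge100\rho(\Xi)$.*

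PROOF. Let $T=\{\xi\in\Xi:\|\xi\|^2\le L\}$, so that $|T|\ge2$. We have $\rho(\Xi)\le|T|/|\Xi|+e^{-\alpha L}$ and $e^{-\alpha L}\le1/(2Q)$. Hence $\rho(\Xi)\le2|T|/|\Xi|$.

Let $S$ be the sum of $h=1000$ copies of $T$. By the triangle inequality, $\|\xi\|^2\le h^2L$ for all $\xi\in S$. Since $0\in S$, the stabilizer $\{\xi:\xi+S=S\}$ is contained in $S$. Suppose it is nontrivial. Then it contains a subgroup of prime order. As $\Xi$ is wide, the average of $\|\xi\|^2$ over that subgroup is at least $\delta m/16>h^2L$, a contradiction.

Kneser's theorem (see [19]) states that a sum of $h$ finite nonempty sets $T_i$ with trivial stabilizer has at least $\sum|T_i|-h+1$ elements. Thus $|S|\ge h|T|/2$. Since $40\mu h^2L\to0$, it follows from (2) that

$$\Pr(Y\perp\Xi)\ge\frac{|S|}{2|\Xi|}\ge\frac h8\,\rho(\Xi).\qquad\square$$

LEMMA 5. *The following event $E_2$ has probability at least $1-e^{-\eta m}$: no short $\xi\in\mathbb T^m$ of order at most $Q$ satisfies $B\xi=0$.*

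PROOF. By Lemma 3, we need only consider those $\xi$ for which $\langle\xi\rangle$ is wide. The zero element alone gives $\rho(\langle\xi\rangle)\ge1/Q$. Let $Y$ be a lazy $m\times m$ matrix. By (3) and Lemma 4,

$$\Pr(B\xi=0)\le100^{-m}\Pr(Y\xi=0).$$

The sum over all such $\xi$ is at most $100^{-m}\sum_{q\le Q}\mathbb E\,N_q(Y)$. By (4) with $\beta=\mu$, this is $100^{-m}e^{o(m)}$. □

Let $K$ be a finite abelian group. We identify a homomorphism $F:\mathbb Z^m\to K$ with the tuple $(F_1,\dots,F_m)\in K^m$ of images of the unit vectors. We say that $F$ *occurs* if it vanishes on every row of $B$, that is, if it factors through $H$. We call $F$ *smooth* if $\sum_i\|\psi(F_i)\|^2>L$ for every nonzero homomorphism $\psi:K\to\mathbb T$. A smooth $F$ is surjective.

LEMMA 6. *Let $|K|\le Q$.*

*(i) A smooth $F$ occurs with probability between $\frac12|K|^{-m}$ and $2|K|^{-m}$. On $E_2$, every surjection onto $K$ that occurs is smooth.*

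*(ii) Let $\mathcal F\subseteq K^m$ be a set of surjections that is invariant under $\operatorname{Aut}K$. Then*

$$\Pr(E_2\text{ holds and some }F\in\mathcal F\text{ occurs})\le\frac{2}{|\operatorname{Aut}K|}\cdot\frac{|\mathcal F|}{|K|^m}.$$

*(iii) The matrix $B$ is singular with probability $O(1/Q)$.*

PROOF. (i) For a row $X$ of $B$, $\Pr(F(X)=0)$ is the average of $\mathbb E\,\mathrm e(\psi(F(X)))$ over all $\psi$. By (2), it differs from $1/|K|$ by at most $e^{-\alpha L}$. The rows are independent and $mQe^{-\alpha L}\to0$, which proves the first claim. If a surjection $F$ occurs and $\psi\ne0$, then $\xi=(\psi(F_i))_i$ is nonzero, has order at most $Q$ and satisfies $B\xi=0$. On $E_2$ it is not short.

(ii) The group $\operatorname{Aut}K$ acts freely on surjections. So if one member of $\mathcal F$ occurs, at least $|\operatorname{Aut}K|$ members do. Apply (i) and Markov's inequality.

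(iii) Take a prime $p\in(Q/2,Q]$. If $B$ is singular, some surjection onto $\mathbb Z_p$ occurs. Apply (ii) and Lemma 5. □

There are too many primes beyond $Q$ for a union bound, so they need another argument. Let $B^{(i)}$ denote $B$ with column $i$ deleted.

LEMMA 7. *With probability at least $1-Q^{-1/2}$, every $B^{(i)}$ has rank $m-1$ modulo every prime $p>Q$.*

PROOF. Fix $i$, and let $X_1,\dots,X_m\in\mathbb Z^{m-1}$ be the rows of $B^{(i)}$. Consider pairs $(p,V)$, where $p>Q$ is prime and $V$ is a subspace of $\mathbb F_p^{m-1}$. Such a pair is *active* for a list of $r$ integer vectors if the vectors are independent over $\mathbb Q$, they span $V$ modulo $p$, and $\dim V=r-1$. The prime of an active pair divides every $r\times r$ minor of the list, and one of these minors is nonzero. So each list considered below has at most $W$ active pairs.

By Lemma 6(iii) in dimension $m-1$, the vectors $X_1,\dots,X_{m-1}$ are independent over $\mathbb Q$ except with probability $O(1/Q)$. Suppose that they are, and that $B^{(i)}$ has rank less than $m-1$ modulo some $p>Q$. Then at least two rows lie in the span of their predecessors modulo $p$. If $X_{r+1}$ is the second such row, then $r\le m-1$ and

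$$X_{r+1}\in V\ \text{ for some pair }(p,V)\text{ that is active for }X_1,\dots,X_r.\tag{5}$$

We bound the probability of (5) for each $r$. If $r<m/2$, it is at most $W(1-\alpha)^{m/2}$ by Lemma 2(i).

Let $r\ge m/2$. Associate with $(p,V)$ the group $\Xi=\{v/p:v\in V^\perp\}$, viewed in $\mathbb T^m$ with a zero in coordinate $i$. An integer vector lies in $V$ modulo $p$ exactly when it is orthogonal to $\Xi$. By (3), the active pairs with $\rho(\Xi)<2/Q$ contribute at most $2W/Q$ to the probability of (5). On $E_1$, the group of every active pair is wide. Call a pair with $\dim V=r-1$ *bad* if $\Xi$ is wide and $\rho(\Xi)\ge2/Q$. It remains to show that a bad pair is unlikely to be active.

Fix a bad pair and write $\rho=\rho(\Xi)$. Since $|\Xi|\ge p>Q$ and $e^{-\alpha L}<1/Q$, the group $\Xi$ contains a short element. Let $Y_1,\dots,Y_s$ be independent lazy vectors, independent of $B$, with $s=\lfloor m/4\rfloor$. By Lemma 4, each lies in $V$ with probability at least $100\rho$. By Lemma 2(i), each lies in the span of its predecessors with conditional probability at most $(1-\mu)^{m-s}\le\rho$. So with probability at least $(64\rho)^s$, they all lie in $V$ and are independent modulo $p$.

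Suppose this happens and the pair is active for $X_1,\dots,X_r$. Extend $Y_1,\dots,Y_s$ to a basis of $V$ by $r-1-s$ of these $X_j$. The resulting $r-1$ vectors are independent over $\mathbb Q$. Since $X_1,\dots,X_r$ have rational rank $r$, we can add one more of them and keep independence over $\mathbb Q$. Let $S$ be the set of the $s$ unused indices. The pair is active for the list $\mathcal L_S$ formed by $Y_1,\dots,Y_s$ and the $X_j$ with $j\le r$, $j\notin S$. Also $X_j\in V$ for all $j\in S$, and these vectors are independent of $\mathcal L_S$ as random variables. Therefore

$$\Pr\big((p,V)\text{ active for }X_1,\dots,X_r\big)\,(64\rho)^s\le\sum_{|S|=s}\Pr\big((p,V)\text{ active for }\mathcal L_S\big)\,\rho^s .$$

Cancel $\rho^s$ and sum over all bad pairs, for all primes together. Each list $\mathcal L_S$ has at most $W$ active pairs. So some bad pair is active for $X_1,\dots,X_r$ with probability at most $64^{-s}2^mW\le e^{-\eta m}$. Summing all the error terms over $r$ and $i$ gives $O(m^2W/Q)$, which is less than $Q^{-1/2}$. □

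We also need Hall's formula [13]. Summing over isomorphism classes of abelian groups, it reads

$$\sum_{|K|=p^a}\frac1{|\operatorname{Aut}K|}=p^{-a}\prod_{i=1}^a(1-p^{-i})^{-1}.$$

For $a\ge1$, the cyclic group contributes $p^{-a}(1-p^{-1})^{-1}$. Consequently

$$\sum_{|K|=p^a}\frac1{|\operatorname{Aut}K|}\le4p^{-a},\qquad\sum_{|K|=p^a,\ K\text{ not cyclic}}\frac1{|\operatorname{Aut}K|}\le Cp^{-a-2}.\tag{6}$$

PROOF OF THEOREM 2(i). We may assume that $E_2$ holds and that $B$ is nonsingular.

First consider a prime $p$ with $m^2<p\le Q$. If some $B^{(i)}$ has rank less than $m-1$ modulo $p$, then a surjection onto $\mathbb Z_p$ with a zero coordinate occurs. By Lemma 6(ii), this has probability at most $2m/(p(p-1))$. These bounds sum to at most $2/m$. With Lemma 7, we conclude that, except with probability $O(1/m)$, every $B^{(i)}$ has rank $m-1$ modulo every prime $p>m^2$.

Now $H/\langle e_i\rangle$ is the quotient of $\mathbb Z^{m-1}$ by the rows of $B^{(i)}$, so its order has no prime factor above $m^2$. Write $H=H'\times H''$, where $H'$ is the product of the Sylow subgroups for the primes $p\le m^2$. We have shown that

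$$H''\subseteq\langle e_i\rangle\ \text{ for every } i,\ \text{ except with probability } O(1/m).\tag{7}$$

In that case it is enough that the projections of the subgroups $\langle e_i\rangle$ cover $H'$.

Let $\mathcal K$ be the set of isomorphism classes of finite abelian groups whose order has no prime factor above $m^2$. Put $\sigma=1/\ln m$, so that $p^\sigma\le e^2$ for $p\le m^2$. By (6) and Mertens' estimate,

$$\sum_{K\in\mathcal K}\frac{|K|^\sigma}{|\operatorname{Aut}K|}\le\prod_{p\le m^2}\Big(1+\frac Cp\Big)=(\ln m)^{O(1)}.\tag{8}$$

If $|H'|>Q$, then $H$ has a quotient $K\in\mathcal K$ with $Q/m^2<|K|\le Q$. By Lemma 6(ii) and (8), this has probability at most $(Q/m^2)^{-\sigma}(\ln m)^{O(1)}=o(1/m)$.

Let $u(K)$ be the probability that the cyclic subgroups generated by $m$ independent uniform elements of $K$ fail to cover $K$. By Lemma 6(ii), the probability that $|H'|\le Q$ and $H'$ is not covered is at most

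$$2\sum_{K\in\mathcal K}\frac{u(K)}{|\operatorname{Aut}K|}.\tag{9}$$

Write $K=K_1\times K_2$, where $K_1$ is the product of the noncyclic Sylow subgroups. Then $K_2$ is cyclic and its order is prime to $|K_1|$. For $y\in K_1$ and a generator $z$ of $K_2$, the subgroup generated by $(y,z)$ contains $\{y\}\times K_2$. For a given $y$, a uniform element has this form with probability at least

$$\frac1{|K_1|}\prod_{p\le m^2}\Big(1-\frac1p\Big)\ge\frac{\eta}{|K_1|\ln m}.$$

If $|K_1|\le m/\ln^3m$, it follows that $u(K)\le m\exp(-\eta\ln^2m)$. By (8), these groups contribute $o(1/m)$ to (9).

For the other groups we use $u(K)\le1$. Fix $0<\varepsilon<1$. By the second bound in (6),

$$\sum_{K_1}\frac{|K_1|^{1-\varepsilon}}{|\operatorname{Aut}K_1|}\le\prod_p\Big(1+C\sum_{a\ge2}p^{-2-a\varepsilon}\Big)=:C_\varepsilon<\infty .$$

The sum of $1/|\operatorname{Aut}K_2|$ is bounded by (8). So the groups with $|K_1|>m/\ln^3m$ contribute at most $C_\varepsilon m^{-1+\varepsilon}(\ln m)^{O(1)}$. Since $\varepsilon$ is arbitrary, (i) follows. □

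PROOF OF THEOREM 2(ii). Let $q=2^a$ with $m\le q<2m$, and let $K=\mathbb Z_q\times\mathbb Z_2$. The element $(0,1)$ is not a multiple of any other element of $K$. Let $Z$ be the number of smooth $F\in K^m$ that occur and have $F_i\ne(0,1)$ for all $i$. If $Z>0$, the subgroups $\langle e_i\rangle$ do not cover $H$.

At least half of all tuples avoid $(0,1)$. For $\psi\ne0$ and uniform $F_i$, we have $\|\psi(F_i)\|\ge\frac14$ with probability at least $\frac12$. By the Chernoff bound, all but an exponentially small fraction of the tuples are smooth. Lemma 6(i) then gives $\mathbb EZ\ge\frac15$.

Since $Z\le N_q(B)^2$, inequality (4) gives $\mathbb EZ^2\le\exp(C\ln^2m)$. By Lemma 5 and the Cauchy–Schwarz inequality, $\mathbb E[Z\mathbf 1_{E_2}]\ge\frac16$.

Next, $Z^2$ is at most the number of homomorphisms from $H$ to $K\times K$. Classify them by their image. Lemma 6(i) shows that $\mathbb E[Z^2\mathbf 1_{E_2}]$ is at most twice the number of subgroups of $K\times K$. A subgroup of a product $G_1\times G_2$ is determined by its intersection $G_1'$ with $G_1$, its projection $G_2'$ on $G_2$, and a homomorphism $G_2'\to G_1/G_1'$. So $\mathbb Z_q^2$ has at most $\sum_{0\le i,j\le a}2^{\min(i,j)}=O(q)$ subgroups, and $\mathbb Z_q^2\times\mathbb Z_2^2$ has at most $5\cdot16$ times as many. Therefore

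$$\Pr(Z>0)\ge\frac{(\mathbb E[Z\mathbf 1_{E_2}])^2}{\mathbb E[Z^2\mathbf 1_{E_2}]}=\Omega(1/m).$$

Singular matrices account for only $O(1/Q)$ of this probability. □

Theorem 2 also bears on the cuts that are not split cuts. If $\lambda_i$ generates $\Gamma$, then for integer values of the nonbasic variables, integrality of the $i$th basic variable implies integrality of all of them. The whole corner polyhedron is then the corner polyhedron of row $i$. For identically distributed, polynomially bounded entries, the constant below is the probability of cyclicity found in [17].

THEOREM 3. *Under the assumptions of Theorem 2, the probability that some $\lambda_i$ generates $\Gamma$ tends to*

$$\kappa=\prod_p\Big(1+\frac1{p^2-p}\Big)\prod_{j\ge2}\zeta(j)^{-1}=0.8469\ldots$$

PROOF. For a k-complete basis, some $\lambda_i$ generates $\Gamma$ exactly when $\Gamma$ is cyclic. So we need the limiting probability that $H$ is cyclic.

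Wood [21] proved the following for independent entries that satisfy the hypothesis of Lemma 2 with fixed $\beta$. For fixed $P$, the product of the Sylow subgroups of $H$ for the primes $p\le P$ converges in distribution. The limit gives a group $K$ the probability $|\operatorname{Aut}K|^{-1}\prod_{p\le P}\prod_{j\ge1}(1-p^{-j})$. Summing over cyclic $K$ gives

$$\prod_{p\le P}\Big(1+\frac1{p^2-p}\Big)\prod_{j\ge2}(1-p^{-j}).$$

By Lemma 6(ii) with $K=\mathbb Z_p^2$ for $P<p\le m^2$, and by (7), some other Sylow subgroup is noncyclic with probability at most $\sum_{p>P}Cp^{-4}+o(1)$. Let $P\to\infty$. □

## 4. The size of the multipliers

Theorem 2 puts no limit on $k$, while the experiments of [7] with several constraints stop at $k=50$. In this section we measure the effect of such a limit.

Fix an integer $R\ge1$. Let the entries of $B$, of $b$ and of the nonbasic columns $a_1,\dots,a_\nu$ be independent and uniform on $\{-R,\dots,R\}$. Let the reduced costs $\bar c_1,\dots,\bar c_\nu$ be uniform on $[0,1]$, independent of each other and of the other data. Let $z_M$ be the minimum of $\sum_j\bar c_jx_j$ over all $x\ge0$ that satisfy the k-cuts of all rows with $1\le k\le M$. Let $z_\infty$ be the minimum when $k$ is unrestricted.

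THEOREM 4. *There is a constant $C_0=C_0(R)$ with the following property. For any $\nu=\nu(m)\ge m\ln m$ and $M=M(m)\ge1$, with probability tending to 1 as $m\to\infty$, the value $z_\infty$ equals the split closure bound of the corner, and*

$$z_\infty\ge\frac{m\ln m}{60\,\nu},\qquad z_M\le C_0\,\frac{\ln(mM)}{m\sqrt{\ln m}}\;z_\infty .$$

PROOF. Here $\alpha=1/(2R+1)$ and constants depend on $R$. Each assertion below holds with probability tending to 1. By Theorem 2, $B$ is k-complete, so $z_\infty$ is the split closure bound. By the law of the determinant for independent, centered, bounded entries [16], $\ln|\Gamma|=(\frac12+o(1))\,m\ln m$.

*Two estimates for $\Gamma$.* Let $B_S$ consist of $s$ columns of $B$, and let $U$ be an $s$-dimensional subspace of $\mathbb R^m$ chosen independently of them. Take $\frac14$-nets of size at most $9^s$ in the unit spheres of $U$ and $\mathbb R^s$. With $|\cdot|$ the Euclidean norm, Hoeffding's inequality gives

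$$\Pr\big(|\lambda B_S|>2u|\lambda|\text{ for some }\lambda\in U\big)\le81^s\exp(-u^2/2R^2).\tag{10}$$

With $s=m$ and $u=4R\sqrt m$, we get $|\lambda B|\le8R\sqrt m\,|\lambda|$ for all $\lambda$. Represent the elements of $\Gamma$ in $[-\frac12,\frac12)^m$. They give distinct integer vectors $\lambda B$. Counting the integer points in a ball, we find that

$$\text{at most }(C\sqrt{\ln m})^m\text{ elements }\lambda\in\Gamma\text{ have }\|\lambda\|^2\le\ln m.\tag{11}$$

Next apply (10) to every nonempty set $S$ of columns, with $u=3R\sqrt{s\ln m}$ and with $U$ the orthogonal complement of the columns outside $S$. The total probability of failure is at most $\sum_{s\ge1}(81m^{-3.5})^s=o(1)$. If $\lambda\in\Gamma$ is nonzero and $\lambda B$ has support $S$, then $\lambda\in U$ and $|\lambda B_S|\ge\sqrt s$. Hence

$$\|\lambda\|\ge\frac1{6R\sqrt{\ln m}}\quad\text{for every nonzero }\lambda\in\Gamma.\tag{12}$$

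*The lower bound on $z_\infty$.* Put $\tau=m\ln m/(10\nu)$ and $h_j=\lceil\tau/\bar c_j\rceil$. Then $\mathbb E\ln h_j\le(1+\ln2)\tau$ and $\mathbb E\ln^2h_j=O(\tau)$. By Chebyshev's inequality, $\sum_j\ln h_j\le0.2\,m\ln m$.

For each $j$, divide $\mathbb T$ into $h_j$ equal arcs. Classify the elements $\lambda\in\Gamma$ by the arcs that contain $\lambda a_1,\dots,\lambda a_\nu$. Some class has at least $m^{m/4}$ elements. Subtracting one of its members, we obtain a set $\Lambda\subseteq\Gamma$, chosen independently of $b$, with

$$|\Lambda|\ge m^{m/4},\qquad\|\lambda a_j\|\le\bar c_j/\tau\quad\text{for all }\lambda\in\Lambda\text{ and all }j.$$

By (2) and (11), applied to the differences of elements of $\Lambda$,

$$\mathbb E_b\Big|\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\mathrm e(\lambda b)\Big|^2\le\frac{(C\sqrt{\ln m})^m}{m^{m/4}}+m^{-\alpha}=o(1).$$

So some $\lambda\in\Lambda$ has $\cos(2\pi\lambda b)<\frac12$, that is, $\|\lambda b\|>\frac16$. Its cut (1) has coefficients at most $6\|\lambda a_j\|\le6\bar c_j/\tau$, and it is a k-cut. This one cut gives $z_\infty\ge\tau/6$.

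*The upper bound on $z_M$.* Fix a nonzero $\lambda\in\Gamma$, put $t=\min(1,\|\lambda\|)$, and let $a$ be a random column. By (2),

$$2\pi^2\,\mathbb E\|\lambda a\|^2\ge1-\mathbb E\cos(2\pi\lambda a)\ge\alpha t^2/2 .$$

Also $\mathbb E\|\lambda a\|^4\le3R^4t^4$. The Paley–Zygmund inequality and (12) give a constant $\gamma>0$ such that $\|\lambda a\|\ge\gamma/\sqrt{\ln m}$ with probability at least $\gamma$. Note that $g_f(\lambda a)\ge\|\lambda a\|$ for every $f$.

Let $\ell=\lceil16\gamma^{-1}\ln(mM)\rceil$. If $\ell>\nu$, the claimed factor exceeds 1 for a suitable $C_0$, and there is nothing to prove. Otherwise take the $\ell$ columns of smallest cost. Their costs are at most $2\ell/\nu$. There are at most $mM$ cuts. By the Chernoff bound, each of them has coefficient at least $\gamma/\sqrt{\ln m}$ on at least $\gamma\ell/2$ of these columns, except with total probability $mMe^{-\gamma\ell/8}\le1/m$.

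Put $x_j=2\sqrt{\ln m}/(\gamma^2\ell)$ on these columns and $x_j=0$ elsewhere. This point satisfies all the cuts, so $z_M\le4\ell\sqrt{\ln m}/(\gamma^2\nu)$. Comparison with the lower bound on $z_\infty$ completes the proof. □

Thus, in this model, a constant fraction of the strength of the k-cuts requires multipliers with $\Omega(m\sqrt{\ln m})$ digits. Multipliers with $O(m\ln m)$ digits give all of it. For a fixed limit such as $M=50$, the fraction attained is $O(\sqrt{\ln m}/m)$. This offers an explanation of the tailing off in Table 8 of [7], although the instances there come from a different distribution.

## 5. Extension to optimal bases

The optimal basis is selected by the data, so its entries need not be independent. In this section we remove this difficulty in two models.

Call an optimal basis *nondegenerate* if all basic values and all nonbasic reduced costs are strictly positive. The first result uses sign invariance, a device from the probabilistic analysis of the simplex method (see [1]). It already applies when all data lie in $\{-1,0,1\}$.

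THEOREM 5. *Fix $d\ge1$, and let $m<n\le m^d$ and $1\le R\le2^{m^d}$. Consider all programs in the form of Section 2 for which $A$, $b$ and $c$ have entries in $\{-R,\dots,R\}$ and the LP relaxation has a nondegenerate optimal basis. For all but an $m^{-1+o(1)}$ fraction of them, this basis is k-complete. Its k-cuts then describe the split closure of the optimal corner.*

PROOF. Draw all entries independently and uniformly. Divide $\{-R,\dots,R\}$ into blocks of two or three consecutive integers. Given the block of each entry, the entries are independent and $\frac13$-spread. Hence Theorem 2(i) and Lemma 6(iii) apply, uniformly in $R$, to any fixed square submatrix of the data of order $m$ or $m+1$.

For a set $I$ of $m$ columns, let $G_I$ be the event that $I$ is a basis whose basic values and nonbasic reduced costs are all nonzero. Let $O_I$ be the event that they are all positive, and let $U_I$ be the event that $I$ is not a k-complete basis. By Cramer's rule, $G_I$ fails only if one of $n+1$ matrices of order $m$ or $m+1$ is singular. So $\Pr(G_I)=1-O(n/Q)$.

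Replacing $(c_j,a_j)$ by $(-c_j,-a_j)$ preserves the distribution and the events $G_I$ and $U_I$. It changes the sign of the basic value of $x_j$ if $j\in I$, and the sign of its reduced cost if $j\notin I$. The other basic values and reduced costs do not change. Therefore

$$\Pr(O_I)=2^{-n}\Pr(G_I),\qquad\Pr(O_I\cap U_I)=2^{-n}\Pr(G_I\cap U_I).$$

A nondegenerate optimal basis is unique, so the events $O_I$ are disjoint. By symmetry in $I$, the fraction in question equals $\Pr(U_I\mid G_I)\le m^{-1+o(1)}$. □

The second result concerns bounded multidimensional knapsack problems

$$\text{Max } cx\quad\text{s.t.}\quad Ax\le b,\quad0\le x\le u,\quad x\text{ integer},$$

where $b$ and $u$ are positive integer vectors. Slacks are treated as integer variables, and nonbasic variables at their upper bounds are complemented. A *pattern* specifies the basic variables and the bound at which each nonbasic variable is held. Among the primal and dual feasible patterns, we take the first in a fixed order. There is no conditioning in this model, but the coefficients must be long.

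THEOREM 6. *Fix $d\ge1$ and $0<\theta\le1$. Let $m\le n\le m^d$, and let $R$ be even with $8^n\le R\le2^{m^{d+1}}$. Fix $b$, $c$ and $u$ arbitrarily, and let the entries of $A$ be independent and uniform on $\{1,\dots,R\}$. Then the probability that the optimal basis contains at least $m^\theta$ columns of $A$ and is not k-complete is at most $m^{-\theta+o(1)}$.*

PROOF. A basis with $t$ columns of $A$ has the form $\left(\begin{smallmatrix}B_1&0\\B_2&I\end{smallmatrix}\right)$, where $B_1$ is a $t\times t$ submatrix of $A$. Its group is that of $B_1$, and the first $t$ rows of its inverse are $(B_1^{-1},0)$. So it is k-complete whenever $B_1$ is.

There are at most $6^n$ patterns. By Cramer's rule, the primal and dual feasibility of a pattern is decided by the signs of at most $4n$ polynomials. Each of them is affine in every single entry of $A$.

Divide $\{1,\dots,R\}$ into the pairs $\{2h-1,2h\}$. Form $A'$ from $A$ by resampling the entries uniformly within their pairs, one entry at a time. Every intermediate matrix is uniformly distributed. An affine function of one variable has different signs on the two members of at most one pair. So $A$ and $A'$ have different optimal patterns with probability at most $mn\cdot4n6^n\cdot2/R$, which is exponentially small in $n$.

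Now condition on $A$. This fixes its optimal pattern, while the entries of $A'$ are independent and $\frac12$-spread. If the pattern has $t\ge m^\theta$ basic columns of $A$, then Theorem 2, with $(d+1)/\theta$ in place of $d$, applies to the corresponding $t\times t$ submatrix of $A'$. It fails to be k-complete with probability at most $m^{-\theta+o(1)}$. Since $A'$ has the same distribution as $A$, the theorem follows. □

These results have three limitations. They concern the corner of one basis, whereas the split closure of the full LP relaxation involves all bases [3]. They need every variable to be integer, since a congruence modulo 1 does not determine the cut coefficient of a continuous variable. Finally, they need randomness in every entry, so they say nothing about sparse or structured matrices. It remains open whether Theorem 6 holds for a fixed range such as the $R=1000$ used in [7].
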